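# Recentered Conic Blackwell Algorithm: Parameter-Free $O(1/T)$ Saddle-Point Solving by Alternation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conic Blackwell Algorithm$^+$ (CBA$^+$) of Grand-Clément and Kroer solves convex-concave saddle-point problems at rate $O(1/\sqrt T)$ without step sizes. We show that the rate improves when the players alternate and the cone is recentered at the current decision. The resulting algorithm, RCBA$^+$, is parameter-free and scale-free, and uses no prediction, extrapolation or extragradient step. With linear averaging, its duality gap is $O(1/\sqrt T)$ for Lipschitz objectives, $O(T^{-3/4})$ for smooth objectives, and $O(1/T)$ for smooth objectives with bilinear coupling. These bounds hold on arbitrary compact convex sets and do not depend on the dimension.

The analysis also gives the exact step-size threshold for alternating gradient descent-ascent in bilinear games. The rate is $O(1/T)$ on all compact convex sets when $\eta\|A\|<\sqrt2$, and convergence can fail when $\eta\|A\|>\sqrt2$. With constraints, the $O(1/T)$ rate was previously proved only on simplexes, for a step size depending on the equilibrium.

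## 1 Introduction

This paper concerns the saddle-point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}F(x,y),\tag{1}$$

with $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ nonempty, convex and compact, and $F$ convex-concave. Matrix games, extensive-form games and distributionally robust learning all take this form. We look for methods that need no step size and no bound on the scale or smoothness of $F$.

**Conic Blackwell Algorithm.** Grand-Clément and Kroer [11] built such a method, CBA$^+$, from Blackwell approachability [4] and the conic reduction of [1]. Their main theorem bounds the duality gap of the linearly averaged decisions by $O(\kappa L/\sqrt T)$, where $\kappa$ measures the size of the sets and $L$ bounds the subgradients. Their experiments converge much faster when the players *alternate*, and they ask for a theoretical account of this. The journal version [12] quantifies a gain from alternation, but its rate is still $O(1/\sqrt T)$. Extensions to other geometries [13] also have regret of order $\sqrt T$. For alternating regret matching$^+$, the known guarantee is again $O(1/\sqrt T)$ [5, 22]; see [16] for a recent study of alternation in that family.

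**Alternation.** In unconstrained bilinear games, alternating gradient descent-ascent (AltGDA) has bounded regret [3]. With constraints, alternating mirror descent has rates $T^{-2/3}$ [27], $T^{-4/5}$ [14] and $\log T/T$ [19] for suitable regularizers and tuned step sizes. Specially designed alternating learners reach $O(\log d/T)$ in matrix games with $d$ actions [26, 31].

Euclidean projections raise a separate difficulty, because the iterates collide with the boundary. Nan et al. proved an $O(1/T)$ rate for AltGDA in matrix games, first with an interior equilibrium [17] and then in general [18]. Their step size must be smaller than a separation constant of the unknown equilibrium, and their bound diverges as that constant tends to zero. For general convex sets, [18] has a conditional result supported by numerical evidence.

**Our contributions.** We change CBA$^+$ in two ways. The cone is recentered at the current decision, and the alternating players share a single scalar, which also records the linearization error of $F$. We prove the following.

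- The resulting algorithm keeps the $O(\kappa L/\sqrt T)$ guarantee of [11]. Without being told the class of $F$, it attains $O(T^{-3/4})$ on smooth problems and the optimal $O(1/T)$ on bilinearly coupled ones (Theorem 3.3). To our knowledge, these are the first rates faster than $1/\sqrt T$ on general convex sets for a parameter-free method that uses no form of prediction or extrapolation.
- Unmodified AltGDA has rate $O(1/T)$ in every bilinear game on compact convex sets when $\eta\|A\|<\sqrt2$, and $\sqrt2$ cannot be increased (Theorem 4.1). This removes both the restriction to simplexes and the dependence on the equilibrium from [18].

Both results come from a bound on the total effect of collisions with the boundary (Theorem 3.2).

We end with a note on predictive methods. Adaptive extragradient methods already reach $O(1/T)$ on all smooth problems [2]. On simplexes, predictive variants of regret matching reach it in bilinear games [7, 22, 25, 29]. We match this order under bilinear coupling without prediction, but not for general smooth objectives. We also make no new claim about CBA$^+$ with a fixed cone. Appendix A gives further comparisons.

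## 2 Game setup and alternation

Norms are Euclidean, $\|A\|$ is the spectral norm, and $\pi$ denotes orthogonal projection. Let $\kappa>0$ bound the diameters of $\mathcal X$ and $\mathcal Y$; twice the radius used in [11] suffices. At every point of $\mathcal X\times\mathcal Y$, an oracle returns the value of $F$, a subgradient in $x$ and a supergradient in $y$. These vectors have norm at most $L>0$, so $F$ is $L$-Lipschitz in each variable. We measure accuracy by

$$\operatorname{Gap}(x,y)=\max_{y'\in\mathcal Y}F(x,y')-\min_{x'\in\mathcal X}F(x',y).$$

In the following classes, the oracle returns gradients.

- $F$ is *$H$-smooth* if each $F(\cdot,y)$, $y\in\mathcal Y$, and each $-F(x,\cdot)$, $x\in\mathcal X$, is convex with $H$-Lipschitz gradient on the whole space, and if $\nabla_xF(x,\cdot)$ and $\nabla_yF(\cdot,y)$ are $H$-Lipschitz on $\mathcal Y$ and $\mathcal X$.
- $F$ is *$H$-bilinearly coupled* if $F(x,y)=\varphi(x)+\langle x,Ay\rangle-\psi(y)$, where $\|A\|\le H$ and $\varphi,\psi$ are convex with $H$-Lipschitz gradients on the whole space. It is *bilinear* if $\varphi$ and $\psi$ are affine.

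**Alternating sequences.** Start from $(x_0,y_0)\in\mathcal X\times\mathcal Y$. Round $t\ge1$ has two steps.

1. The first player observes $f_t\in\partial_xF(x_{t-1},y_{t-1})$ and moves to $x_t=x_{t-1}+d_t\in\mathcal X$.
2. The second player observes $g_t\in\partial_yF(x_t,y_{t-1})$ and moves to $y_t=y_{t-1}+e_t\in\mathcal Y$.

We call $(x_t,y_t)$ an *alternating sequence* with *scales* $(\alpha_t),(\beta_t)$ if the scales are nonnegative and nondecreasing, and the vectors $p_t=-f_t-\alpha_td_t$ and $q_t=g_t-\beta_te_t$ satisfy

$$\langle p_t,x-x_t\rangle\le0\quad\forall x\in\mathcal X,\qquad \langle q_t,y-y_t\rangle\le0\quad\forall y\in\mathcal Y.\tag{2}$$

For positive scales, this means $x_t=\pi_{\mathcal X}(x_{t-1}-f_t/\alpha_t)$ and $y_t=\pi_{\mathcal Y}(y_{t-1}+g_t/\beta_t)$.

Define the nonnegative convex functions

$$\begin{aligned}
b^x_t(x)&=F(x,y_{t-1})-F(x_{t-1},y_{t-1})-\langle f_t,x-x_{t-1}\rangle,\\
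b^y_t(y)&=F(x_t,y_{t-1})+\langle g_t,y-y_{t-1}\rangle-F(x_t,y).
\end{aligned}$$

The *collision* and the *linearization error* of round $t$ are

$$c_t=\langle p_t,d_t\rangle+\langle q_t,e_t\rangle\ge0,\qquad \delta_t=b^x_t(x_t)+b^y_t(y_t)\ge0.$$

The next lemma plays the role of the folk theorem for the repeated game framework. It extends a reduction used for bilinear games in [17, 18], and is proved in Appendix C.

**Lemma 2.1.** *Let $0<\theta_1\le\dots\le\theta_T$ have sum $\Theta_T$. For an alternating sequence, the averages $(\bar x_T,\bar y_T)=\Theta_T^{-1}\sum_{t=1}^T\theta_t(x_t,y_t)$ satisfy*

$$\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{\theta_T}{\Theta_T}\left(2\kappa L+\frac{\kappa^2(\alpha_T+\beta_T)}2+\frac12\sum_{t=1}^T(c_t+\delta_t)\right).$$

## 3 Recentered Conic Blackwell Algorithm

Up to normalization, CBA$^+$ stores an aggregate payoff $a(\kappa,x)$ in $\operatorname{cone}(\{\kappa\}\times\mathcal X)$. Given a loss $f$, it adds $(\langle f,x\rangle/\kappa,-f)$ and projects back onto the cone.

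We first move the origin to the current decision $x$. The cone becomes $\mathcal C(x)=\operatorname{cone}(\{\kappa\}\times(\mathcal X-x))$, the aggregate becomes $(a\kappa,0)$, and the new payoff becomes $(0,-f)$. The same update now defines $\mathsf{STEP}_{\mathcal X}(a,x,f)=(\alpha,x')$ by

$$\alpha\,(\kappa,\;x'-x)=\pi_{\mathcal C(x)}(a\kappa,-f),$$

with $x'=x$ if $\alpha=0$.

> **Algorithm 1: Recentered Conic Blackwell Algorithm Plus (RCBA$^+$)**
>
> **Input:** $\mathcal X$, $\mathcal Y$, $\kappa$. **Initialization:** $(x_0,y_0)\in\mathcal X\times\mathcal Y$ and $a_0=0$.
>
> **For** $t\ge1$:
> 1. Observe $f_t\in\partial_xF(x_{t-1},y_{t-1})$ and set $(\alpha_t,x_t)=\mathsf{STEP}_{\mathcal X}(a_{t-1},x_{t-1},f_t)$.
> 2. Observe $g_t\in\partial_yF(x_t,y_{t-1})$ and set $(\beta_t,y_t)=\mathsf{STEP}_{\mathcal Y}(\alpha_t,y_{t-1},-g_t)$.
> 3. Set $a_t=\beta_t+\delta_t/\kappa^2$.

Each round uses one subgradient per player and two new values of $F$. For bilinear $F$ we have $\delta_t=0$, so the values are not needed. Multiplying $F$ by a positive constant rescales $a_t$ and leaves the decisions unchanged.

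The next lemma, also proved in Appendix C, describes the effect of recentering.

**Lemma 3.1.** *RCBA$^+$ generates an alternating sequence such that*

$$a_0=0,\qquad \alpha_t,\beta_t\in[a_{t-1},a_t],\qquad \kappa^2(a_t-a_{t-1})=c_t+\delta_t.\tag{3}$$

With a fixed cone, the norm of the unnormalized aggregate grows whenever the decision moves. After recentering, the aggregate grows only through the two error terms of Lemma 2.1. It remains to bound their sum.

Throughout, $O(\cdot)$ hides absolute constants only.

**Theorem 3.2.** *Consider an alternating sequence, integers $0\le s<T$, and $a>0$ such that $\alpha_t,\beta_t\ge a$ for $s<t\le T$. Let $R=\sum_{t=s+1}^T(c_t+\delta_t)$.*

1. *In all cases, $R\le 6L^2T/a$.*
2. *If $F$ is $H$-smooth and $a\ge3H$, then $R\le48H^2L^2T/a^3+O(L^2/a)$.*
3. *There is an absolute constant $K_0$ such that, if $F$ is $H$-bilinearly coupled and $a\ge K_0H$, then $R=O(L^2/a)$.*
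4. *If $F$ is bilinear and $\|A\|\le\gamma a$ with $0<\gamma<\sqrt2$, then $R\le K_\gamma L^2/a$, where $K_\gamma$ depends only on $\gamma$.*

The proof is in Appendix B. The idea in the bilinear case is to test each normal vector $p_t$ against the iterate $k$ rounds away, for every lag $k$. Summing over time gives a nonnegative function of $k$, which equals $R$ at $k=-1$ and $0$ at $k=0$. By the time symmetry of alternation, this function never exceeds $R$, up to boundary terms. It therefore crosses its whole range in a single step. Low frequencies cannot produce such a jump, and high frequencies contribute to it with the wrong sign. So $R$ is no larger than a multiple of the boundary terms.

Our main result follows. Its proof is in Appendix C.

**Theorem 3.3.** *Let $(\bar x_T,\bar y_T)=\frac{2}{T(T+1)}\sum_{t=1}^Tt\,(x_t,y_t)$, where the decisions are generated by RCBA$^+$, or more generally form an alternating sequence satisfying (3). For every $T\ge1$:*

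1. *For every $F$ as in Section 2,*
$$\operatorname{Gap}(\bar x_T,\bar y_T)=O\big(\kappa L/\sqrt T\big).$$
2. *If $F$ is $H$-smooth,*
$$\operatorname{Gap}(\bar x_T,\bar y_T)=O\left(\frac{\kappa L+\kappa^2H}{T}+\frac{\kappa^{3/2}\sqrt{LH}}{T^{3/4}}\right).$$
3. *If $F$ is $H$-bilinearly coupled,*
$$\operatorname{Gap}(\bar x_T,\bar y_T)=O\left(\frac{\kappa L+\kappa^2H}{T}\right).$$

*For other positive nondecreasing weights, the same bounds hold multiplied by $T\theta_T/\Theta_T$.*

Statement 1 is the guarantee of [11]. Statements 2 and 3 improve its exponent, and the algorithm knows none of $L$, $H$ and $T$. In high dimension, the order $\kappa^2\|A\|/T$ is optimal for deterministic first-order methods [24].

### 3.1 Efficient implementations

**Conic step.** The scale $\alpha$ returned by $\mathsf{STEP}_{\mathcal X}(a,x,f)$ minimizes the convex function

$$\lambda\mapsto\kappa^2(\lambda-a)^2+\operatorname{dist}^2\big(-f,\lambda(\mathcal X-x)\big)$$

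over $[a,a+\|f\|/\kappa]$. Each evaluation costs one projection onto $\mathcal X$.

**Explicit variant.** The one-dimensional search can be avoided by updating the scale after the move:

$$x_t=\pi_{\mathcal X}\Big(x_{t-1}-\frac{f_t}{a_{t-1}}\Big),\qquad y_t=\pi_{\mathcal Y}\Big(y_{t-1}+\frac{g_t}{a_{t-1}}\Big),\qquad a_t=a_{t-1}+\frac{c_t+\delta_t}{\kappa^2}.$$

While $a_{t-1}=0$, let $x_t$ minimize $\langle f_t,\cdot\rangle$ and let $y_t$ maximize $\langle g_t,\cdot\rangle$. This variant satisfies (2) and (3) with $\alpha_t=\beta_t=a_{t-1}$, so Theorem 3.3 applies to it.

An update costs $O(n\log n)$ for the simplex and the $\ell_1$ ball. It costs $O(n)$ for $\ell_2$ and $\ell_\infty$ balls, and for the confidence regions of [11], which are balls within a hyperplane.

## 4 Applications

We specialize the results to the two problem families considered in [11]. The results are theoretical, and we report no experiments.

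### 4.1 Matrix games and extensive-form games

In a matrix game we can take $\kappa=\sqrt2$ and $L=H=\|A\|$. RCBA$^+$ then has gap $O(\|A\|/T)$, uniformly over games and initial strategies. Extensive-form games are bilinear on their sequence-form polytopes, so Statement 3 of Theorem 3.3 covers them as well.

AltGDA with step size $\eta$ is the alternating sequence with $\alpha_t=\beta_t=1/\eta$. For this method we obtain the following result, proved in Appendix D.

**Theorem 4.1.**

1. *For each $\gamma\in(0,\sqrt2)$ there is a constant $K'_\gamma$ with the following property. For every bilinear problem on compact convex sets, every initialization and every $\eta>0$ with $\eta\|A\|\le\gamma$, the uniform averages of AltGDA satisfy*
$$\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac1T\left(\frac{2\kappa^2}{\eta}+K'_\gamma\,\eta L^2\right).$$
*Linear averages satisfy twice this bound.*
2. *For each $\gamma>\sqrt2$ there is a bilinear problem on polytopes in $\mathbb R^3$ with $\|A\|=\gamma$, and an initialization, such that every weighted average of the AltGDA iterates with $\eta=1$ has gap at least $\gamma/\sqrt2-1$.*

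### 4.2 Distributionally robust optimization

Robust logistic regression has objective $F(x,y)=\sum_iy_i\ell_i(x)$, where the $\ell_i$ are logistic losses and $\mathcal Y$ is a convex subset of the simplex. Each $\ell_i$ is convex and Lipschitz with Lipschitz gradient, so $F$ is $H$-smooth for some $H$. The coupling is not bilinear. Statement 2 of Theorem 3.3 improves the guarantee of [11] for this problem from $O(T^{-1/2})$ to $O(T^{-3/4})$.

## 5 Conclusion

After recentering, alternation is enough to accelerate the conic Blackwell method, on every compact convex domain and without tuning. Several questions remain open. We do not know the best exponent for general smooth objectives, or the behavior of AltGDA at $\eta\|A\|=\sqrt2$. Our two players share a scale, and a fully uncoupled version would be of interest. Finally, our analysis does not determine the worst-case rate of alternating CBA$^+$ with a fixed cone.

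## Appendix A. Comparison to Nan et al. [18] and Nguyen et al. [22]

The closest work is [18]. Its "residual" is our collision $c_t$ up to scaling, and the strategy of proving that this quantity is summable comes from [17, 18]. Their proof works coordinate by coordinate around a strictly complementary equilibrium with separation constant $\delta$. It gives gap $15/(2\eta T)$ for $\eta\le\delta/(2\sqrt2\|A\|)$. This is at best $15\sqrt2\|A\|/(\delta T)$, and $\delta$ can be arbitrarily small. Our proof uses neither an equilibrium nor the geometry of the sets.

Nguyen et al. [22] prove $O(1/T)$ rates for parameter-free alternating regret matching. Their algorithms use predictions and are defined on simplexes, and their constants depend on the first nonzero regret vector. Unlike RCBA$^+$, they are uncoupled.

Three other ideas have earlier sources.

- Setting a scale equal to the accumulated error of the analysis, as in (3), is the principle of AdaHedge and AdaFTRL [6, 23].
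- Combining convexity inequalities over all lags and checking signs in the frequency domain is the method of O'Shea–Zames–Falb multipliers [10, 21, 28]. It was applied to optimization in [15], and related constraints were used for AltGDA under strong convexity in [30].
- The sign argument in Lemma B.3 was suggested by Riesz's interpolation formula [9].

## Appendix B. Proof of Theorem 3.2

**Elementary estimates.** By (2), $0\le\langle p_t,d_t\rangle=-\langle f_t,d_t\rangle-\alpha_t\|d_t\|^2$. Also $b^x_t(x_t)\le2L\|d_t\|$. The analogous bounds hold for the second player. Every alternating sequence therefore satisfies

$$\alpha_t\|d_t\|\le L,\qquad\beta_t\|e_t\|\le L,\qquad c_t+\delta_t\le3L(\|d_t\|+\|e_t\|).\tag{4}$$

This proves Statement 1. From now on $F$ is smooth.

**Notation.** Let $W=\{s+1,\dots,T\}$ and

$$E=L^2/a,\qquad C=\sum_{t\in W}c_t,\qquad\Delta=\sum_{t\in W}\delta_t,\qquad R=C+\Delta.$$

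We freeze the trajectory outside the window: redefine $(x_t,y_t)$ as $(x_s,y_s)$ for $t<s$ and as $(x_T,y_T)$ for $t>T$. For all $t\in\mathbb Z$, let $d_t,e_t$ be the increments of the frozen trajectory, and set $f_t=\nabla_xF(x_{t-1},y_{t-1})$ and $g_t=\nabla_yF(x_t,y_{t-1})$. Extend the scales from $W$ to $\mathbb Z$ by their first and last values. Nothing changes on $W$, and $d_t=e_t=0$ outside $W$.

For $k\in\mathbb Z$, define

$$\begin{aligned}
N(k)&=\sum_{t\in W}\big(\langle p_t,x_t-x_{t+k}\rangle+\langle q_t,y_t-y_{t+k}\rangle\big),\\
P(k)&=\sum_{t\in W}\big(b^x_t(x_{t+k})+b^y_t(y_{t+k})\big).
\end{aligned}$$

Both are nonnegative, and

$$N(-1)=C,\qquad N(0)=0,\qquad P(-1)=0,\qquad P(0)=\Delta.$$

We also use three sums over $t\in\mathbb Z$, each with finitely many nonzero terms:

$$\begin{aligned}
M(k)&=\sum_t\big(\min(\alpha_t,\alpha_{t+k})\langle d_t,d_{t+k}\rangle+\min(\beta_t,\beta_{t+k})\langle e_t,e_{t+k}\rangle\big),\\
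G(k)&=\sum_t\big(\langle g_t,e_{t+k}\rangle-\langle f_t,d_{t+k}\rangle\big),\\
B(k)&=\sum_t\big(F(x_t,y_{t+k})-F(x_t,y_{t+k-1})\big)-\sum_t\big(F(x_{t+k},y_{t-1})-F(x_{t+k-1},y_{t-1})\big).
\end{aligned}$$

All five sequences are bounded in $k$.

### B.1 A reflection inequality

**Lemma B.1.** *For every $k\in\mathbb Z$,*

$$|N(k-1)-N(k)-G(k)+M(k)|\le4|k|E,\tag{5}$$

$$|P(k-1)-P(k)-B(k)+G(k)|\le2|k|E,\tag{6}$$

$$N(k)+P(k)\le R+6k(k+1)E.\tag{7}$$

*Proof.* We have $N(k-1)-N(k)=\sum_{t\in W}(\langle p_t,d_{t+k}\rangle+\langle q_t,e_{t+k}\rangle)$. After substituting the definitions of $p_t$ and $q_t$, this differs from $G(k)-M(k)$ in two ways.

First, $G(k)$ includes the indices $t\notin W$ with $t+k\in W$. There are at most $|k|$ of them, and each contributes at most $2E$ in absolute value by (4).

Second, $\alpha_t$ is replaced by $\min(\alpha_t,\alpha_{t+k})$. This matters only for $k<0$, where it changes the sum by at most

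$$\sum_t(\alpha_t-\alpha_{t+k})\frac{L^2}{\alpha_t\alpha_{t+k}}=L^2\sum_t\Big(\frac1{\alpha_{t+k}}-\frac1{\alpha_t}\Big)\le|k|E.$$

The same holds for $\beta_t$. This proves (5).

Next, $P(k-1)-P(k)$ is exactly $B(k)-G(k)$ with the sums restricted to $t\in W$. The omitted terms are

$$b^x_t(x_{t+k-1})-b^x_t(x_{t+k})+b^y_t(y_{t+k-1})-b^y_t(y_{t+k}),\qquad t\notin W,\ t+k\in W.$$

To bound them we use their signs. Suppose $k>0$, so that the omitted indices satisfy $t\le s$. For these indices, $b^x_t$ is the single function

$$b(x)=F(x,y_s)-F(x_s,y_s)-\langle\nabla_xF(x_s,y_s),x-x_s\rangle,$$

and the omitted $x$-terms telescope to $-b(x_{s+k})\in[-2kE,0]$. The omitted $y$-terms likewise lie in $[-2kE,0]$. For $k<0$, the same argument at the endpoint $T$ puts each of the two sums in $[0,2|k|E]$. Hence

$$\varepsilon(k):=P(k-1)-P(k)-B(k)+G(k)$$

has the sign of $k$, and each player's contribution to it is at most $2|k|E$ in absolute value. Inequality (6) is to be read for each player's terms separately. For their sum, which is the form used below, we have

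$$0\le\operatorname{sign}(k)\,\varepsilon(k)\le4|k|E,\qquad\varepsilon(0)=0.\tag{6$'$}$$

The sequence $M$ is even, by reindexing. To see that $B$ is even, write $F_t=F(x_t,y_t)$ and $\Phi(j)=\sum_t(F(x_t,y_{t+j})-F_t)$, which is a finite sum. The first sum in $B(k)$ is $\Phi(k)-\Phi(k-1)$. The second is

$$\sum_t\big(F(x_t,y_{t-k-1})-F(x_{t-1},y_{t-k-1})\big)=\Phi(-k-1)-\Phi(-k)+F_T-F_s.$$

Therefore $B(k)=\Phi(k)+\Phi(-k)-\Phi(k-1)-\Phi(-k-1)+F_s-F_T$, which is even.

Finally, let $S=N+P$ and $U(j)=S(j)+S(-1-j)$, so that $U(0)=R$. For $j\ge1$,

$$U(j)-U(j-1)=\big(S(-j-1)-S(-j)\big)-\big(S(j-1)-S(j)\big).$$

Since $B-M$ is even, (5) and (6$'$) bound the right-hand side by $8jE+\varepsilon(-j)-\varepsilon(j)\le8jE$. Thus $U(k)\le R+4k(k+1)E$ for $k\ge0$. Since $S\ge0$ and $k(k+1)$ is unchanged by $k\mapsto-1-k$, inequality (7) follows for all $k$. ∎

### B.2 Filtering

A *filter* is a real even sequence $\chi$ with $\sum_kk^2|\chi_k|<\infty$ such that

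$$h(\omega)=1-\sum_k\chi_ke^{ik\omega}\quad\text{satisfies}\quad h\ge0,\quad h(0)=0.$$

Its *variation* is $\tau=\sum_{k\ge0}|\chi_k-\chi_{k+1}|$. By evenness, the positive parts and the negative parts of $(\chi_{k+1}-\chi_k)_{k\in\mathbb Z}$ each sum to $\tau$. For a bounded sequence $V$, let

$$[V]=V(0)-\sum_k\chi_kV(k).$$

This vanishes when $V$ is constant.

For a finitely supported sequence $w$, write $\hat w(\omega)=\sum_tw_te^{-it\omega}$. Integrals without limits are over $[-\pi,\pi]$ with measure $d\omega/2\pi$. Set

$$\sigma(\omega)=|1-e^{-i\omega}|=2|\sin(\omega/2)|,\qquad J=\int h\,\big(\|\hat d\|^2+\|\hat e\|^2\big).$$

For a sequence $v$, write $v'_t=v_t-v_{t-1}$. The notation $O_\chi$ hides constants depending only on $\chi$.

**Lemma B.2.** *For every filter,*

$$C\le\tau R+[G]-aJ+O_\chi(E),\tag{8}$$

$$\Delta\le\tau R+[G-B]+O_\chi(E).\tag{9}$$

*Moreover, if $v'$ and $w$ are finitely supported and $V(k)=\sum_t\langle v_t,w_{t+k}\rangle$, then*

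$$|[V]|\le\int\frac h\sigma\,\|\widehat{v'}\|\,\|\hat w\|.\tag{10}$$

*Proof.* By (5), $C=(G-M)(0)$. Using (5) again and summing by parts,

$$C=[G-M]+\sum_k\chi_k(G-M)(k)\le[G-M]+\sum_k(\chi_{k+1}-\chi_k)N(k)+O_\chi(E).$$

Use $N(k)\ge0$ where the coefficient is negative, and (7) where it is positive. The last sum is then at most $\tau R+O_\chi(E)$. The same argument with (6$'$), starting from $\Delta=(G-B)(0)$, gives (9).

For (8) it remains to show $[M]\ge aJ$. Let $d^\lambda_t=d_t\mathbf 1\{\alpha_t>\lambda\}$ and $e^\lambda_t=e_t\mathbf 1\{\beta_t>\lambda\}$. Since $\min(\alpha,\alpha')=\int_0^\infty\mathbf 1\{\alpha>\lambda\}\mathbf 1\{\alpha'>\lambda\}\,d\lambda$, Parseval's identity gives

$$[M]=\int_0^\infty\left(\int h\,\big(\|\widehat{d^\lambda}\|^2+\|\widehat{e^\lambda}\|^2\big)\right)d\lambda.$$

The inner integral is nonnegative, and it equals $J$ for $\lambda<a$.

For (10), use $\sum_k\chi_k=1$ to write $[V]=\sum_k\chi_k\sum_t\langle v_t-v_{t-k},w_t\rangle$. The sequence $(v_t-v_{t-k})_t$ is finitely supported, with transform $\frac{1-e^{-ik\omega}}{1-e^{-i\omega}}\widehat{v'}$. These multipliers are bounded by $|k|$, and their $\chi$-weighted sum is $h/(1-e^{-i\omega})$. Parseval's identity and dominated convergence give (10). ∎

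**Lemma B.3.**

1. *There is a filter with $\tau=1/3$ and $\frac29\sigma^2\le h\le2\sigma^2$.*
2. *There are $\omega_1\in(0,1]$ and a filter with $\tau\le1/4$, $h\le1$, and $h=0$ on $[-\omega_1,\omega_1]$.*
3. *For every $\omega_0\in(0,\pi/2)$ there is a filter with $\tau<1$ and $h=0$ on $[-\omega_0,\omega_0]$.*

*Proof.* 1. Take $\chi_k=2^{-|k|}/3$. Then $\tau=1/3$ and $h=2\sigma^2/(1+2\sigma^2)$, and we have $\sigma^2\le4$.

2. Fix a smooth even function $\varrho:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Take $h(\omega)=1-\varrho(\omega/\omega_1)$ on $[-\pi,\pi]$. Then $\chi_k=\omega_1\check\varrho(\omega_1k)$, where the inverse Fourier transform $\check\varrho$ is a Schwartz function. Hence $\tau\le\omega_1\int_0^\infty|\check\varrho'(u)|\,du$, which is at most $1/4$ for small $\omega_1$.

3. Consider a continuous, even, $2\pi$-periodic function $h$ with absolutely summable Fourier coefficients $h_k$. For $k\ge0$, set

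$$\mu_k=h_k-h_{k+1}=\frac2\pi\int_0^\pi h(\omega)\sin\frac\omega2\,\sin\big((k+\tfrac12)\omega\big)\,d\omega,\qquad\Lambda(h)=\mu_0-\sum_{k\ge1}|\mu_k|.$$

It suffices to find a smooth $h\ge0$ that vanishes on $[-\omega_0,\omega_0]$ and has $\Lambda(h)>0$. Indeed, after rescaling $h$ so that $\mu_0=1$, the corresponding filter has $\tau=|1-\mu_0|+\sum_{k\ge1}|\mu_k|<1$.

Let $\varsigma_k=\sqrt2\sin((k+\frac12)\frac\pi2)\in\{-1,1\}$, so that $\varsigma_0=1$. We have

$$h(\omega)\sin(\omega/2)=\sum_{k\ge0}\mu_k\sin\big((k+\tfrac12)\omega\big).$$

At $\omega=\pi/2$ this reads $\sum_{k\ge0}\varsigma_k\mu_k=h(\pi/2)$. Consequently,

$$\varsigma_k\mu_k\le0\ \text{ for all }k\ge1\quad\Longrightarrow\quad\Lambda(h)=h(\pi/2).\tag{11}$$

Define $h^0=0$ for $|\omega|\le\pi/2$, and $h^0=-\cos\omega/|\sin(\omega/2)|$ for $\pi/2\le|\omega|\le\pi$. Its periodic extension is Lipschitz, so its Fourier coefficients are absolutely summable. Direct integration gives

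$$\varsigma_k\mu_k(h^0)=\frac{\sqrt2}{\pi\big(1-(k+\frac12)^2\big)}.$$

For $k\ge1$, this is negative and of order $k^{-2}$.

Choose $\omega_2\in(\omega_0,\pi/2)$. Let $h^1\ge0$ be smooth, even and periodic, with $h^1=0$ on $[-\omega_2,\omega_2]$ and $h^1(\pi/2)=1$. Its coefficients decay faster than any power of $k$. So for small $\epsilon>0$, the function $h^0+\epsilon h^1$ satisfies the hypothesis of (11), and $\Lambda(h^0+\epsilon h^1)=\epsilon$.

Finally, convolve this function with a smooth even probability density supported in $[-r,r]$, where $r<\omega_2-\omega_0$. The result is smooth and nonnegative, and it vanishes on $[-\omega_0,\omega_0]$. As $r\to0$, its Fourier coefficients converge in $\ell_1$ by dominated convergence. Since $\Lambda$ is continuous in this norm, it remains positive for small $r$. ∎

### B.3 Proof of Statements 2–4

**Bilinear objectives (Statement 4).** Here $\Delta=0$, $f'_t=Ae_{t-1}$ and $g'_t=A^\top d_t$. Choose $\omega_0\in(0,\pi/2)$ with $\sigma(\omega_0)=\gamma$, and use the third filter of Lemma B.3. We have $\sigma\ge\gamma$ wherever $h\ne0$, so (10) gives

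$$[G]\le\frac{\|A\|}{\gamma}\int2h\,\|\hat d\|\,\|\hat e\|\le\frac{\|A\|}\gamma J\le aJ.$$

By (8), $(1-\tau)R\le O_\chi(E)$. The filter depends only on $\gamma$, which proves the claim.

**Bilinear coupling (Statement 3).** Use the second filter and let $\sigma_1=\sigma(\omega_1)$. Split $G=G_A+G_0$, where

$$\begin{aligned}
G_A(k)&=\sum_t\big(\langle A^\top x_t,e_{t+k}\rangle-\langle Ay_{t-1},d_{t+k}\rangle\big),\\
G_0(k)&=-\sum_t\big(\langle\nabla\varphi(x_{t-1}),d_{t+k}\rangle+\langle\nabla\psi(y_{t-1}),e_{t+k}\rangle\big).
\end{aligned}$$

As above, $[G_A]\le HJ/\sigma_1$. The $\varphi$ and $\psi$ terms of $B$ telescope, so $B-G_A$ is constant in $k$. Hence $[G-B]=[G_0]$.

A convex function $\varphi$ with $H$-Lipschitz gradient on the whole space satisfies [20, Theorem 2.1.5]

$$\|\nabla\varphi(x')-\nabla\varphi(x)\|^2\le2H\big(\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle\big).$$

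The squared increments of $\nabla\varphi(x_t)$ and $\nabla\psi(y_t)$ therefore sum to at most $2H\Delta\le2HR$. By (10), the bound $h\le\sqrt h$ and the Cauchy–Schwarz inequality,

$$2[G_0]\le\frac2{\sigma_1}\sqrt{2HRJ}\le\frac R4+\frac{8H}{\sigma_1^2}J.$$

Adding (8) and (9) yields

$$R\le\frac34R+\Big(\frac H{\sigma_1}+\frac{8H}{\sigma_1^2}-a\Big)J+O(E).$$

The claim follows with $K_0=1/\sigma_1+8/\sigma_1^2$.

**Smooth objectives (Statement 2).** Use the first filter. Let $D=\sum_t(\|d_t\|^2+\|e_t\|^2)$, so that $D\le2L^2T/a^2$ by (4). Smoothness gives

$$\|f'_t\|\le H(\|d_{t-1}\|+\|e_{t-1}\|),\qquad\|g'_t\|\le H(\|d_t\|+\|e_{t-1}\|).$$

Hence $\sum_t(\|f'_t\|^2+\|g'_t\|^2)\le4H^2D$. Since $h/\sigma\le\sqrt{2h}$, inequality (10) gives

$$[G]\le\sqrt{8H^2DJ}\le\frac a2J+\frac{4H^2D}a.$$

By (8),

$$C\le\frac R3-\frac a2J+\frac{4H^2D}a+O(E).\tag{12}$$

The point $x_t$ is the midpoint of $x_{t+1}$ and $x_{t-1}-d'_{t+1}$. Convexity and smoothness of $b^x_t$ give

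$$b^x_t(x_t)\le\tfrac12b^x_t(x_{t+1})+\tfrac H4\|d'_{t+1}\|^2,$$

and similarly for $b^y_t$. Sum over $W$, then use (7) and $\sigma^2\le\frac92h$:

$$\Delta\le\frac12P(1)+\frac H4\int\sigma^2\big(\|\hat d\|^2+\|\hat e\|^2\big)\le\frac R2+6E+\frac{9H}8J.\tag{13}$$

Add (12) and (13). Since $a\ge3H$, the coefficient of $J$ is nonpositive. Therefore

$$R\le\frac{24H^2D}a+O(E)\le\frac{48H^2L^2T}{a^3}+O(E).\qquad∎$$

## Appendix C. Proof of Theorem 3.3

*Proof of Lemma 2.1.* Fix $(x,y)\in\mathcal X\times\mathcal Y$. Write $F_t=F(x_t,y_t)$, $\tilde F_t=F(x_t,y_{t-1})$, and

$$X_t=\tfrac{\alpha_t}2\big(\|x_{t-1}-x\|^2-\|x_t-x\|^2\big),\qquad Y_t=\tfrac{\beta_t}2\big(\|y_{t-1}-y\|^2-\|y_t-y\|^2\big).$$

By convexity and (2),

$$\begin{aligned}
F_{t-1}-F(x,y_{t-1})&\le-\langle f_t,d_t\rangle+\langle f_t,x_t-x\rangle\\
&\le-\langle f_t,d_t\rangle-\alpha_t\langle d_t,x_t-x\rangle\\
&=-\langle f_t,d_t\rangle-\tfrac{\alpha_t}2\|d_t\|^2+X_t\\
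&=\tfrac12\big(\langle p_t,d_t\rangle+b^x_t(x_t)+F_{t-1}-\tilde F_t\big)+X_t.
\end{aligned}$$

In the same way,

$$F(x_t,y)-\tilde F_t\le\tfrac12\big(\langle q_t,e_t\rangle+b^y_t(y_t)+F_t-\tilde F_t\big)+Y_t.$$

When we add these inequalities, $\tilde F_t$ cancels. With $\xi_t=F(x,y_t)-F_t/2$, we obtain

$$F(x_t,y)-F(x,y_t)\le\xi_{t-1}-\xi_t+X_t+Y_t+\tfrac12(c_t+\delta_t).\tag{14}$$

Suppose $0=w_0\le w_1\le\dots\le w_T$, and $z_0,\dots,z_T$ lie in an interval of length $\ell$. Then

$$\sum_{t=1}^Tw_t(z_{t-1}-z_t)=\sum_{t=1}^T(w_t-w_{t-1})(z_{t-1}-z_T)\le w_T\ell.$$

The values $\xi_t$ lie in an interval of length $2\kappa L$, and the squared distances lie in $[0,\kappa^2]$. Multiply (14) by $\theta_t$ and sum, applying the last display with the weights $\theta_t$, $\theta_t\alpha_t$ and $\theta_t\beta_t$. By Jensen's inequality, the left-hand side is at least $\Theta_T(F(\bar x_T,y)-F(x,\bar y_T))$. Maximizing over $(x,y)$ proves the lemma. ∎

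*Proof of Lemma 3.1.* Let $(\alpha,x')=\mathsf{STEP}_{\mathcal X}(a,x,f)$ with $a\ge0$, and set $d=x'-x$ and $p=-f-\alpha d$. By Moreau's decomposition [8], the residual $((a-\alpha)\kappa,p)$ of the projection lies in the polar of $\mathcal C(x)$ and is orthogonal to $\alpha(\kappa,d)$. The first property says that

$$\langle p,z-x\rangle\le\kappa^2(\alpha-a)\qquad\forall z\in\mathcal X.$$

Taking $z=x$ gives $\alpha\ge a$. If $\alpha>0$, orthogonality gives $\langle p,d\rangle=\kappa^2(\alpha-a)$. If $\alpha=0$, then $a=0$ and $d=0$, so the same equality holds. Subtracting it from the display gives $\langle p,z-x'\rangle\le0$.

Applied to both players, this proves (2), together with

$$\kappa^2(\alpha_t-a_{t-1})=\langle p_t,d_t\rangle,\qquad\kappa^2(\beta_t-\alpha_t)=\langle q_t,e_t\rangle.$$

Step 3 of the algorithm then gives $a_{t-1}\le\alpha_t\le\beta_t\le a_t$ and (3). ∎

*Proof of Theorem 3.3.* By (3), $\sum_{t\le T}(c_t+\delta_t)=\kappa^2a_T$ and $\alpha_T,\beta_T\le a_T$. Lemma 2.1 therefore gives

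$$\operatorname{Gap}(\bar x_T,\bar y_T)\le\frac{\theta_T}{\Theta_T}\Big(2\kappa L+\frac32\kappa^2a_T\Big).\tag{15}$$

For linear weights, $\theta_T/\Theta_T=2/(T+1)$. It remains to bound $a_T$.

Fix a threshold $a>0$. By (4), $\kappa^2a_t$ increases by at most $6\kappa L$ per round. If $a_{T-1}<a$, then $\kappa^2a_T\le\kappa^2a+6\kappa L$. Otherwise, let $s<T$ be the first index with $a_s\ge a$. All scales after round $s$ are at least $a$, and

$$\kappa^2a_T=\kappa^2a_s+R\le\kappa^2a+6\kappa L+R,$$

with $R$ as in Theorem 3.2. We choose $a$ separately in each case.

1. The choice $a=L\sqrt T/\kappa$ gives $\kappa^2a_T=O(\kappa L\sqrt T)$.
2. The choice $a=3H+L/\kappa+(H^2L^2T/\kappa^2)^{1/4}$ gives $\kappa^2a_T=O(\kappa L+\kappa^2H+\kappa^{3/2}\sqrt{LH}\,T^{1/4})$.
3. The choice $a=K_0H+L/\kappa$ gives $\kappa^2a_T=O(\kappa L+\kappa^2H)$.

Substituting into (15) proves the three statements. ∎

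## Appendix D. Proof of Theorem 4.1

**Step sizes below the threshold.** Apply Statement 4 of Theorem 3.2 with $s=0$ and $a=1/\eta$. It gives $\sum_{t\le T}(c_t+\delta_t)\le K_\gamma\eta L^2$. Lemma 2.1 and the inequality $2\kappa L\le\kappa^2/\eta+\eta L^2$ prove the claim with $K'_\gamma=1+K_\gamma/2$.

**Step sizes above the threshold.** Let $\lambda=\gamma/\sqrt2-1>0$ and $F(x,y)=\langle x,Ay\rangle$ with $A=\operatorname{diag}(\gamma,\gamma,-\lambda)$. Then $\|A\|=\gamma$. Take

$$\mathcal X=\{(v,\zeta)\in\mathbb R^2\times\mathbb R:\ \zeta\ge0,\ \|v\|_1+\zeta\le1\},\qquad\mathcal Y=\big[-\tfrac1{\sqrt2},\tfrac1{\sqrt2}\big]^2\times\{1\}.$$

Let $\rho$ be the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$, and set

$$x_t=\big(\rho^t(1,0),\,0\big),\qquad y_t=\big(\rho^t(1,-1)/\sqrt2,\,1\big).$$

Then $d_t=(\rho^t(1,1),0)$, $e_t=(\sqrt2\,\rho^t(1,0),0)$ and $y_{t-1}=(-\rho^t(1,1)/\sqrt2,\,1)$. With unit scales,

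$$p_t=-Ay_{t-1}-d_t=\lambda\big(\rho^t(1,1),\,1\big),\qquad q_t=A^\top x_t-e_t=\sqrt2\,\lambda\big(\rho^t(1,0),\,0\big).$$

For $(v,\zeta)\in\mathcal X$ we have $\langle p_t,(v,\zeta)\rangle\le\lambda(\|v\|_1+\zeta)\le\lambda=\langle p_t,x_t\rangle$. For $y\in\mathcal Y$ we have $\langle q_t,y\rangle\le\lambda=\langle q_t,y_t\rangle$. So (2) holds, and $(x_t,y_t)$ is the AltGDA trajectory with $\eta=1$.

In any weighted average $(\bar x,\bar y)$, the third coordinates of $\bar x$ and $\bar y$ are $0$ and $1$. The point $z=(0,0,1)$ belongs to both $\mathcal X$ and $\mathcal Y$, so

$$\operatorname{Gap}(\bar x,\bar y)\ge F(\bar x,z)-F(z,\bar y)=\lambda.\qquad∎$$
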